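# Bridges by Rounding: Nearest-Point Diffusion Models and Rectifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be forced to end in a domain $\Omega$ by adding a learned drift to an $\Omega$-bridge. The standard bridge needs Gaussian integrals over $\Omega$, and a cheap substitute is to steer toward the nearest point of $\Omega$. For every closed $\Omega\subseteq\mathbb R^d$ and every data distribution on it, we determine how well the resulting model can fit the training trajectories. The smallest total variation error equals the mass of an explicit set, defined by one integral test on $\Omega$ and one density bound on the data. Zero error forces the data to be a sum of rectifiable measures of integer dimensions. Rectifiability is not sufficient, even on $C^1$ manifolds. For $k\ge3$, consider the $k$-manifolds whose tangent planes have modulus of continuity $\log^{-\alpha}(1/r)$. All densities on all of them can be fitted if and only if $\alpha>1/2-1/k$.

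## 1 Introduction

Liu et al. (2022) train diffusion models on a constrained domain $\Omega$ with two kinds of bridges. Brownian bridges to the data points supply the training trajectories. A bridge to the whole of $\Omega$, corrected by a bounded neural drift, is fitted to those trajectories. Since the correction is bounded, every sample still ends in $\Omega$.

Their $\Omega$-bridge steers toward the mean of a Gaussian truncated to $\Omega$. This mean is explicit for products of intervals and finite sets, but it is often intractable elsewhere. On a general Lebesgue-null set, its definition also requires a reference measure. Rounding to the nearest point, which Liu et al. use in the last sampling step, makes sense for every closed set. We therefore ask what can still be learned if rounding replaces the truncated mean at all times.

On a smooth manifold the two drifts are close. On a rough set their difference is amplified near the terminal time, and errors from infinitely many scales accumulate. We obtain two results.

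1) We compute the Lebesgue decomposition of the law of the training trajectories with respect to the nearest-point bridge (Theorem 3.3). No smoothness, doubling, moment or dimension assumption is made. The domain determines a measure $\mathfrak m_\Omega$, and a distribution can be fitted exactly when it is absolutely continuous with respect to $\mathfrak m_\Omega$. Every such distribution is a sum of rectifiable measures.

2) We find how much smoothness a manifold needs on the logarithmic scale (Theorem 4.2). The threshold depends on its dimension. In particular, some $C^1$ hypersurface in $\mathbb R^4$ carries a bounded density whose training trajectories are singular with respect to every model in the class.

## 2 Learning with Nearest-Point Bridges

**Imputed Trajectories.** Let $\Omega\subseteq\mathbb R^d$ be closed and nonempty, and let $\Pi$ be a Borel probability measure on $\Omega$. The terminal time is $1$. Let $\mathbb Q^x$ be the law of $Z_t=x+\tilde W_{1-t}$, where $\tilde W$ is a Brownian motion. It is the $x$-bridge
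$$dZ_t=\frac{x-Z_t}{1-t}\,dt+dW_t,\qquad Z_0\sim\mathcal N(x,I).$$
The training trajectories have law $\mathbb Q^\Pi=\int\mathbb Q^x\,\Pi(dx)$. This is a Markov diffusion with drift $(m_t(z)-z)/(1-t)$, where $m_t(z)=\mathbb E[Z_1\mid Z_t=z]$.

**The Model.** Let $p(z)$ be a Borel choice of nearest point to $z$ in $\Omega$. It is unique for almost every $z$. For a bounded Borel function $f$ and an initial law $\mu$ with positive density, define
$$\mathbb P^{f,\mu}:\qquad dZ_t=\Big(f(Z_t,t)+\frac{p(Z_t)-Z_t}{1-t}\Big)dt+dW_t,\qquad Z_0\sim\mu .$$
We call $\mathbb P=\mathbb P^{0,\mathcal N(0,I)}$ the *nearest-point bridge*. For a smooth submanifold it is the Fermi bridge of Thompson (2018), whose proof of the bridge property extends to all closed sets.

**Proposition 2.1.** *Each $\mathbb P^{f,\mu}$ is well defined and equivalent to $\mathbb P$. Almost surely, $Z_1=\lim_{t\uparrow1}Z_t$ exists and belongs to $\Omega$.*

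**Loss Function.** Training minimizes $\mathrm{KL}(\mathbb Q^\Pi\,\|\,\mathbb P^{f,\mu})$, so its target is the path law. We measure the best possible fit in the weaker total variation distance:
$$\mathrm{err}(\Pi)=\inf_{f,\mu}\mathrm{TV}(\mathbb Q^\Pi,\mathbb P^{f,\mu})\in[0,1].$$
We call $\Pi$ *learnable* if $\mathrm{err}(\Pi)=0$.

## 3 Which Data Can Be Learned

### 3.1 Regular Points

For $x\in\Omega$, $r>0$ and $\xi\sim\mathcal N(0,I)$, put
$$\rho(x,r)^2=\frac1{r^2}\min_{L\text{ affine}}\mathbb E|p(x+r\xi)-L(\xi)|^2,\qquad \delta(x,r)=\frac1{r^2}\,\mathbb E|p(x+r\xi)-x|^2 .$$
The first quantity measures how nonlinear rounding is at scale $r$. The second measures how much noise survives rounding. On a $k$-plane, $\rho=0$ and $\delta=k$.

**Definition 3.1.** A point $x\in\Omega$ is *regular* if $\displaystyle\int_0^1\rho(x,r)^2\,\frac{dr}r<\infty$.

**Proposition 3.2.** *At a regular point, $\delta(x,r)$ converges as $r\downarrow0$ to an integer $k\in\{0,\dots,d\}$.*

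Let $\Omega_k$ be the Borel set of regular points with limit $k$. With $\mathcal H^k$ denoting Hausdorff measure, define
$$\mathfrak m_\Omega=\sum_{k=0}^d\mathcal H^k|_{\Omega_k}.$$

### 3.2 The Lebesgue Decomposition of $\mathbb Q^\Pi$

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. For $k=0$ this means that it is atomic, and for $k=d$ that it has a Lebesgue density.

**Theorem 3.3.** *For any closed $\Omega$ and any $\Pi$ on $\Omega$, let*
$$G=\bigcup_{k=0}^d\Big\{x\in\Omega_k:\ \limsup_{r\downarrow0}r^{-k}\,\Pi(B(x,r))<\infty\Big\}.$$

*(i) The measure $\int_G\mathbb Q^x\,\Pi(dx)$ is absolutely continuous with respect to $\mathbb P$, and $\int_{\Omega\setminus G}\mathbb Q^x\,\Pi(dx)$ is singular with respect to $\mathbb P$.*

*(ii) The restriction of $\Pi$ to $G\cap\Omega_k$ is $k$-rectifiable.*

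*(iii) $\mathrm{err}(\Pi)=1-\Pi(G)$. In particular, $\Pi$ is learnable if and only if $\Pi\ll\mathfrak m_\Omega$.*

When $\Pi(G)<1$, part (i) shows that the training loss is infinite for every $f$ and $\mu$.

> A nearest-point bridge reaches any closed domain, but it can be fitted only to rectifiable data.

**Example 3.4.** If the local dimension of $\Pi$ is a non-integer almost everywhere, then $\mathrm{err}(\Pi)=1$ for every closed $\Omega$ containing its support. The same holds for the natural measure on the four-corner Cantor set, which has dimension $1$ but no rectifiable part.

**Remark 3.5.** Part (i) also holds when all processes start from a fixed point $z_0$. The mixtures of bridges and the model are then still Markov, and they are equivalent on $[0,\frac12]$. Absolute continuity and singularity are therefore decided on $[\frac12,1]$. There, changing the initialization replaces each law by an equivalent one.

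### 3.3 Outline of the Proof

Under $\mathbb Q^x$, the rescaled trajectory is a stationary Ornstein–Uhlenbeck (O-U) process in logarithmic time. A Hermite expansion shows that the variance of the model's log-likelihood is comparable to $\int\rho^2\,dr/r$, up to additive constants. At an irregular point, these fluctuations come from many nearly independent scales. The likelihood of $\mathbb Q^\Pi$ depends only on the current position, so it cannot cancel them.

At a regular point, the mean of the log-likelihood contains the term $\int(\delta-k)\,dr/r$. This term is of first order in $\rho$, so regularity alone does not bound it. We express it through a martingale whose definition does not involve the endpoint. As a result, for almost every $x\in\Omega_k$, absolute continuity holds exactly when $r^{-k}\Pi(B(x,r))$ stays bounded. In that case the ratio has a positive limit, and Preiss's theorem gives rectifiability. Full proofs are in the Appendix.

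## 4 Standard Domains and a Smoothness Threshold

The two extreme dimensions need no assumption on $\Omega$.

**Proposition 4.1.** *The set $\Omega_0$ consists exactly of the isolated points of $\Omega$. Lebesgue-almost every point of $\Omega$ belongs to $\Omega_d$.*

Thus every distribution on a closed discrete set is learnable. So is every distribution with a Lebesgue density, however rough the boundary of $\Omega$ is.

For $1\le k<d$, call $\Omega$ a *log-$\alpha$ manifold* of dimension $k$ if the following holds. Near each of its points, it agrees up to a rigid motion with the graph of some $F\in C_c^1(\mathbb R^k,\mathbb R^{d-k})$ satisfying
$$|\nabla F(a)-\nabla F(a')|\le C\log^{-\alpha}(1/|a-a'|)\qquad\text{for }0<|a-a'|\le\tfrac12. \tag{1}$$
Manifolds with Hölder continuous tangent planes satisfy this for every $\alpha$.

**Theorem 4.2.** *(i) Let $\Omega$ be a log-$\alpha$ manifold of dimension $k$, with $\alpha>\max(0,\frac12-\frac1k)$. Then $\mathcal H^k$-almost every point belongs to $\Omega_k$. Hence every $\Pi\ll\mathcal H^k|_\Omega$ is learnable.*

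*(ii) Let $k\ge3$, $\alpha=\frac12-\frac1k$ and $0<\varepsilon<1$. There exist $F\in C_c^1(\mathbb R^k,\mathbb R)$ satisfying (1) and a Borel set $D\subseteq[0,1]^k$ of measure at least $1-\varepsilon$, on which $F=0$, such that no point of $D\times\{0\}$ is regular for $\Omega=\mathrm{graph}(F)$. Hence the uniform law on $D\times\{0\}$ has error $1$.*

The data in (ii) lie in a hyperplane. The failure comes from thin bumps that have little area, carry no data, and attract most nearest points.

## 5 Related Works

The framework of $x$-bridges and $\Omega$-bridges is due to Liu et al. (2022). Wu et al. (2022) give Lyapunov conditions for the bridge property. Naderiparizi et al. (2025) use gradients of distance functions, including a multiple of the drift studied here. These works do not characterize the distributions that such a model can fit. Denoising as approximate projection is studied by Permenter and Yuan (2024) and, for smooth manifolds, by Shen et al. (2026).

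Absolute continuity of a conditioned diffusion with respect to a guided one is known for point targets (Delyon and Hu, 2006) and affine targets (Bierkens et al., 2020). The closest work is Thompson (2018), who expresses the heat kernel integrated over a smooth submanifold through the Fermi bridge. These papers allow more general dynamics or ambient spaces. We keep Euclidean Brownian noise and obtain a necessary and sufficient condition for arbitrary closed targets.

Square-function criteria for rectifiability go back to Jones (1990); see also Tolsa (2015) and Azzam and Tolsa (2015). David et al. (2021) characterize uniform rectifiability through regularized distances built from an Ahlfors regular measure. Our coefficient uses the exact nearest point, and Theorem 4.2(ii) shows that it defines a strictly stronger condition than rectifiability. Theorem 3.3(ii) is analogous to the rectifiability theorem for harmonic measure (Azzam et al., 2016).

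Several tools are borrowed. The energy criterion in Lemma A.1 is classical (Jacod and Shiryaev, 2003, Chapter IV). Lemma A.4 follows the principle that tight additive functionals of mixing chains have bounded variance (Dolgopyat and Sarig, 2023). Lemma A.6 is an estimate of the type proved by Dorronsoro (1985). That supremum-norm flatness coefficients can fail to be square summable on high-dimensional Lipschitz graphs is known from an example of Jones and Fang (Fang, 1990).

## 6 Conclusion and Limitations

We have characterized the data whose bridge trajectories a nearest-point model can fit. The characterization concerns path laws in continuous time. A model with a singular path law could still have the correct terminal law, although the training loss would not detect this. We give no rates and do not characterize finiteness of the KL divergence. We also leave open whether $C^1$ regularity alone suffices when $k\le2$.

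## A Appendix

We work on $C([0,1),\mathbb R^d)$ with its natural filtration $(\mathcal F_t)$. The laws $\mathbb Q^x$, $\mathbb Q^\Pi$ and $\mathbb P^{f,\mu}$ are equivalent on each $\mathcal F_t$ with $t<1$, so stochastic integrals have common versions. A statement that holds $\mathbb Q^\Pi$-a.s. holds $\mathbb Q^x$-a.s. for $\Pi$-almost every $x$. We use the convex function
$$\Psi(z)=\tfrac12|z|^2-\tfrac12\mathrm{dist}(z,\Omega)^2=\sup_{y\in\Omega}\big(z\cdot y-\tfrac12|y|^2\big),$$
which satisfies $\nabla\Psi=p$ almost everywhere.

### A.1 The Bridge Property (Proposition 2.1)

On $[0,t]$ with $t<1$, the drift is Borel and has linear growth. Girsanov's theorem gives a unique weak solution, with a density at positive times.

Take $f=0$, condition on $Z_0$, and let $\varphi(t)=\mathbb E\,\mathrm{dist}(Z_t,\Omega)^2$. The squared distance has gradient $2(z-p(z))$ almost everywhere. Its distributional Laplacian is at most $2d$, because $\Psi$ is convex. Applying Itô's formula to mollifications and passing to the limit gives $\varphi'\le d-2\varphi/(1-t)$ in the sense of distributions. Hence
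$$\varphi(t)\le(1-t)^2\varphi(0)+t(1-t)d.$$
The expected integral of the norm of the drift is thus at most $\int_0^1\sqrt{\varphi(t)}\,(1-t)^{-1}dt<\infty$. So $Z_t$ converges, and its limit lies in $\Omega$ by Fatou's lemma. For bounded $f$, Girsanov's theorem applies on all of $[0,1]$ and gives $\mathbb P^{f,\mu}\sim\mathbb P$. ∎

### A.2 The Lebesgue Decomposition (Theorem 3.3)

Define the ideal correction, its energy, and the set of endpoints with finite energy:
$$f^*(z,t)=\frac{m_t(z)-p(z)}{1-t},\qquad \mathcal E_t=\int_0^t|f^*(Z_s,s)|^2ds,\qquad G^*=\{x\in\Omega:\mathbb Q^x(\mathcal E_1<\infty)=1\}.$$
Let $\hat W$ be the Brownian motion driving $\mathbb Q^\Pi$, and let $L_t=d\mathbb P/d\mathbb Q^\Pi$ on $\mathcal F_t$.

We use two published facts about a finite Borel measure $\nu$ on $\mathbb R^d$.

- The set where $\limsup_{r\downarrow0} r^{-k}\nu(B(x,r))=\infty$ is $\mathcal H^k$-null. On its complement, $\nu\ll\mathcal H^k$ (Mattila, 1995, Theorem 6.9).
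- If $\lim_{r\downarrow0} r^{-k}\nu(B(x,r))$ exists in $(0,\infty)$ for $\nu$-almost every $x$, then $\nu$ is $k$-rectifiable (Preiss, 1987).

*Proof of Theorem 3.3.* By Lemmas A.1 and A.4 and identity (7) below, $\Pi$-almost every point of $G^*$ is regular. Lemma A.5 then shows that $G^*=G$ up to a $\Pi$-null set. Lemma A.1 gives (i).

By Lemma A.5, $\Pi$ has a positive finite $k$-density at almost every point of $G\cap\Omega_k$. By Besicovitch's differentiation theorem, so does its restriction to that set. Preiss's theorem gives (ii).

Since all models are equivalent to $\mathbb P$, part (i) gives $\mathrm{err}(\Pi)\ge1-\Pi(G)$. For the converse, assume $\Pi(G)>0$ and set $\Pi'=\Pi(\cdot\mid G)$. Then $\mathrm{TV}(\mathbb Q^\Pi,\mathbb Q^{\Pi'})=1-\Pi(G)$ and $\mathbb Q^{\Pi'}\ll\mathbb P$. By Lemma A.1, the ideal correction $f'$ of $\Pi'$ has finite energy $\mathbb Q^{\Pi'}$-a.s.

Take $\mu=\mathbb Q^{\Pi'}_0$ and $f_N=f'\mathbf 1_{\{|f'|\le N\}}$, so that $\int_0^1|f_N-f'|^2dt\to0$ almost surely. Let $\hat W'$ be the Brownian motion driving $\mathbb Q^{\Pi'}$. The absolutely continuous part of $\mathbb P^{f_N,\mu}$ with respect to $\mathbb Q^{\Pi'}$ has density
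$$L^N=\exp\Big(\int_0^1(f_N-f')\cdot d\hat W'-\frac12\int_0^1|f_N-f'|^2dt\Big),$$
which tends to $1$ in probability. The total variation distance $\mathbb E(1-L^N)^+$ therefore tends to $0$. Finally, the first fact above shows that $\Pi(G)=1$ if and only if $\Pi\ll\mathfrak m_\Omega$. ∎

**Lemma A.1.** *For $x\in\Omega\setminus G^*$, we have $\mathbb Q^x(\mathcal E_1<\infty)=0$. Almost surely under $\mathbb Q^\Pi$, $\log L_t$ has a finite limit if $\mathcal E_1<\infty$, and $\log L_t/\mathcal E_t\to-\frac12$ otherwise. The absolutely continuous part of $\mathbb Q^\Pi$ with respect to $\mathbb P$ is $\int_{G^*}\mathbb Q^x\,\Pi(dx)$.*

*Proof.* The function $f^*$ is locally bounded on $\mathbb R^d\times[0,1)$. So $\{\mathcal E_1<\infty\}$ belongs to the germ $\sigma$-field of $\tilde W$ at $0$, and Blumenthal's zero–one law gives the first claim. Next,
$$\log L_t=\log L_0-\int_0^tf^*\cdot d\hat W-\tfrac12\mathcal E_t .$$
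The stochastic integral is a Brownian motion evaluated at time $\mathcal E_t$, which gives the second claim. The absolutely continuous part of $\mathbb Q^\Pi$ is its restriction to $\{\lim L_t>0\}$, which gives the third. ∎

### A.3 Rounding across Scales (Proposition 3.2)

Fix $x\in\Omega$. For $u\in\mathbb R$, put $r=e^{-u/2}$, $\rho_u=\rho(x,r)$, $\delta_u=\delta(x,r)$, and
$$g_u(\xi)=\frac{p(x+r\xi)-x}r,\qquad \psi_u(\xi)=\frac{|\xi|^2}2-\frac{\mathrm{dist}(x+r\xi,\Omega)^2}{2r^2}=\xi\cdot g_u-\frac{|g_u|^2}2 .$$
Then $|g_u|\le2|\xi|$, and $\nabla\psi_u=g_u$ almost everywhere. Differentiating $\psi_u(\xi)=r^{-2}\psi_0(r\xi)$ gives
$$2\partial_u\psi_u=2\psi_u-\xi\cdot g_u=\psi_u-\tfrac12|g_u|^2\qquad\text{a.e.}\tag{2}$$

Functions of $\xi$ are averaged under $\gamma=\mathcal N(0,I)$. Let $S_\tau$ be convolution with $\mathcal N(0,\tau I)$, and let $\mathrm{He}_n$ be the $n$-th Hermite tensor. For $n=1,2,3,4$, denote the symmetric tensors
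$$\mathbb E[\mathrm{He}_n\psi_u]=\nabla^nS_1\psi_u(0)=r^{n-2}\nabla^nS_{r^2}\psi_0(0)\tag{3}$$
by $b_u,A_u,T_u,K_u$ respectively. They are bounded uniformly in $u$. Brackets denote contraction, as in $K[A]_{jl}=\sum_{i,m} K_{jlim}A_{im}$ and $K[A,A]=\mathrm{tr}(K[A]A)$. Differentiating (3) in $u$ gives
$$2b'=b-T[I],\qquad 2A'=-K[I].\tag{4}$$

The best affine approximation of $g_u$ in $L^2(\gamma)$ is $b_u+A_u\xi$. Write
$$\eta_u=g_u-b_u-A_u\xi,\qquad \hat\eta_u=(S_1|\eta_u|^2)^{1/2},\qquad \epsilon_u=|b_u|+\rho_{u-1},\qquad V_U=\int_0^U\rho_u^2\,du .$$
Thus $\mathbb E|\eta_u|^2=\rho_u^2$ and $\epsilon_u+|\eta_u|+\hat\eta_u\le C(1+|\xi|)$. The point $x$ is regular exactly when $V_\infty<\infty$. Proposition 3.2 is contained in part (c) below.

**Lemma A.2.** *(a) For every $m\ge0$, $\mathbb E[(1+|\xi|)^m(|\eta_u|^2+\hat\eta_u^2)]\le C_m\epsilon_u^2$. Also $\rho_v\le C\rho_{u-1}$ for $v\in[u-1,u]$.*

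*(b) We have $|b'|+|A'|+|K|+|A-A^2|\le C\epsilon$ and $\int_0^U\epsilon_u^2\,du\le C(1+V_U)$.*

*(c) If $x$ is regular, then $\epsilon_u\to0$. There is an integer $k$ such that $\delta_u\to k$, every limit point of $A_u$ is an orthogonal projection of rank $k$, and for large $u$,*
$$\delta-k=-2(\mathrm{tr}A^2)'-2K[A,A]+O(\epsilon^2).\tag{5}$$

*Proof.* (a) Let $L$ be the best affine approximation of $g_u$ under $\mathcal N(0,eI)$. Its error is $\sqrt e\,\rho_{u-1}$. For $1\le\tau\le2$, the density of $\mathcal N(0,\tau I)$ times $(1+|\xi|)^m$ is at most $C_m$ times that of $\mathcal N(0,eI)$. The corresponding weighted norms of $g_u-L$ are therefore $O(\rho_{u-1})$.

The affine map $b_u+A_u\xi-L$ is the $L^2(\gamma)$-projection of $g_u-L$, so its coefficients are $O(\rho_{u-1})$ too. Taking $\tau=1$ gives the bound on $\eta_u$, and $\tau=2$ gives the bound on $\hat\eta_u$. The unweighted comparison for $1\le\tau\le e$ gives the last assertion.

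(b) Gaussian integration by parts gives $T=\mathbb E[\mathrm{He}_2\otimes\eta]$ and $K=\mathbb E[\mathrm{He}_3\otimes\eta]$. So $|T_u|+|K_u|\le C\rho_u$, and (4) bounds $b'$ and $A'$.

Multiply (2) by $\mathrm{He}_2$, expand $|b+A\xi+\eta|^2$, and average. Since $\eta$ is orthogonal to affine functions,
$$-K[I]=A-A^2-K[A]-T[b]-\tfrac12\mathbb E[\mathrm{He}_2|\eta|^2].$$
By (a), this gives
$$A-A^2=K[A-I]+O(\epsilon^2).\tag{6}$$
Solving the first equation in (4) backward gives
$$b_u=e^{-(U-u)/2}b_U+\tfrac12\int_u^Ue^{-(v-u)/2}T_v[I]\,dv .$$
Young's inequality now yields $\int_0^U|b|^2\le C(1+V_U)$.

(c) By (a), $\rho_u^2\le C\int_{u-1}^u\rho_v^2\,dv\to0$. Letting $U\to\infty$ in the last display shows that $b_u\to0$. Hence $A-A^2\to0$. By continuity, the number $k$ of eigenvalues of $A_u$ near $1$ is eventually constant.

Each eigenvalue is within $O(\epsilon)$ of $0$ or $1$, so $\mathrm{tr}(3A^2-2A^3)=k+O(\epsilon^2)$. Consequently
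$$\delta=|b|^2+\mathrm{tr}A^2+\rho^2=k-2\,\mathrm{tr}\big(A(A-A^2)\big)+O(\epsilon^2).$$
Insert (6), and use $K[I,A]=-(\mathrm{tr}A^2)'$, which follows from (4). ∎

### A.4 Fluctuations of the Likelihood

We work under $\mathbb Q^x$, with $t=1-e^{-u}$. The process $\xi_u=e^{u/2}(Z_t-x)$ is stationary with law $\gamma$. It solves $d\xi=-\frac12\xi\,du+dB$, where $dB_u=r^{-1}dW_t$. Its semigroup $O_s$ multiplies the $n$-th Hermite component by $e^{-ns/2}$.

Let $\Pi_u$ be the image of $\Pi$ under $y\mapsto(y-x)/r$, and define
$$\ell_U=\int_0^Ug_u(\xi_u)\cdot dB_u-\frac12\int_0^U|g_u(\xi_u)|^2du,\qquad \Lambda_u(\xi)=\log\int e^{\xi\cdot y-|y|^2/2}\,\Pi_u(dy).$$
On $\mathcal F_t$, Girsanov's theorem gives $\log(d\mathbb P/d\mathbb Q^x)=c(Z_0)+\ell_u$, where $c$ is the log-ratio of the initial densities. Under $\mathbb Q^y$, the law of the past given $Z_t$ does not depend on $y$. So $d\mathbb Q^\Pi/d\mathbb Q^x$ on $\mathcal F_t$ is the ratio of the densities of $Z_t$, and
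$$\log L_t=c(Z_0)+\ell_u-\Lambda_u(\xi_u).\tag{7}$$
Below, integrands are evaluated at $\xi_u$. We write $X_U\simeq Y_U$ when $X_U-Y_U$ converges in probability to a finite limit as $U\to\infty$.

**Lemma A.3.** *Let $h_u$ be functions and $F_u$ vector fields, all bounded by a fixed polynomial in $|\xi|$.*

*(a) $\mathrm{Var}\big(\int_{U_1}^{U_2}h_u\,du\big)\le4\int_{U_1}^{U_2}\mathbb Eh_u^2\,du$.*

*(b) With $v_u=\int_u^UO_{s-u}h_s\,ds$, we have $\int_0^Uh_u\,du=v_0(\xi_0)+\int_0^U\nabla v_u\cdot dB$. The moments of $v_0-\mathbb Ev_0$ are bounded uniformly in $U$.*

*(c) Suppose that $\mathbb Eh_u=0$ and $\int_0^U\mathbb E(h^2+h^4+|F|^2+|F|^4)\,du\le R$. Then the fourth moments of $\int_0^UF\cdot dB$ and $\int_0^Uh\,du$ are at most $C(1+R)^2$.*

*Proof.* Correlations between times $u$ and $v$ are at most $e^{-|u-v|/2}$, which gives (a).

For (b), integrate the identity $h_s(\xi_s)=O_sh_s(\xi_0)+\int_0^s\nabla O_{s-u}h_s\cdot dB_u$ over $s$. Mehler's formula gives $|\nabla O_sh|\le(e^s-1)^{-1/2}(O_sh^2)^{1/2}$, and this kernel is integrable in $s$. So $\nabla v_u$ is bounded by a fixed polynomial, which proves the moment bound. By Young's inequality, also $\int_0^U\mathbb E|\nabla v|^j\le C\int_0^U\mathbb E|h|^j$ for $j=2,4$.

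For (c), the Burkholder–Davis–Gundy inequality and (a) give
$$\mathbb E\Big(\int_0^U F\cdot dB\Big)^4\le C\,\mathbb E\Big(\int_0^U|F|^2du\Big)^2\le C(R^2+4R).$$
Apply the same bound to $\nabla v$ in (b). ∎

**Lemma A.4.** *Let $q_u(\xi)=b_u\cdot\xi+\frac12\xi\cdot A_u\xi$. If $x$ is regular, then*
$$\ell_U\simeq q_U(\xi_U)-\frac12\int_0^U\delta_u\,du .\tag{8}$$
*If $x$ is not regular, the family $\{\ell_U-\Lambda_U(\xi_U)\}_{U\ge0}$ is not tight.*

*Proof.* *Step 1: upper bounds.* By Itô's formula, $d(\ell_u-q_u(\xi_u))=\eta_u\cdot dB+h_u\,du$, where
$$h=-\tfrac12|g|^2+\tfrac12\xi\cdot(b+A\xi)-\partial_uq-\tfrac12\mathrm{tr}A .$$
The terms of $h+\frac12\mathrm{tr}A$ that involve none of $b,b',A',\eta$ add up to $\frac12\xi\cdot(A-A^2)\xi$. Hence Lemma A.2(b) gives
$$|h+\tfrac12\mathrm{tr}A|\le C(1+|\xi|)^2(\epsilon+|\eta|).$$
By Lemma A.2(a), the second and fourth moments of $\eta$ and of $h-\mathbb Eh$ are $O(\epsilon^2)$. Lemma A.3(c) yields
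$$\mathbb E(\ell_U-\mathbb E\ell_U)^4\le C(1+V_U)^2.\tag{9}$$
If $x$ is regular, $\int\eta\cdot dB$ and $\int(h-\mathbb Eh)\,du$ converge in $L^2$. Since $\mathbb E\ell_U=-\frac12\int_0^U\delta$ and $\mathbb Eq_U\to k/2$, we obtain (8).

*Step 2: a lower bound on the variance.* Fix $U$, and apply Lemma A.3(b) to $|g_u|^2$. With $w_u=\psi_u-\frac12v_u$, it gives $\ell_U=-\frac12v_0(\xi_0)+\int_0^U\nabla w_u\cdot dB$. Let superscripts denote Hermite components, and let $\|\cdot\|$ be the norm of $L^2([0,U];L^2(\gamma))$. Then
$$\mathrm{Var}\,\ell_U\ge\sum_{n\ge3}n\|w^{(n)}\|^2,\qquad V_U=\sum_{n\ge3}n\|\psi^{(n)}\|^2 .$$
Put $y=\psi+w=2\psi-\frac12v$. From (2) and $\partial_uv^{(n)}=\frac n2v^{(n)}-(|g|^2)^{(n)}$, we get
$$\partial_uy^{(n)}=\psi^{(n)}-\frac n4v^{(n)}=-\frac{n-2}2\,y^{(n)}+(n-1)\,w^{(n)} .$$
For $n\ge3$, solve this equation forward. Young's inequality and $2(n-1)/(n-2)\le4$ give
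$$\|y^{(n)}\|\le4\|w^{(n)}\|+(n-2)^{-1/2}\|y_0^{(n)}\|_{L^2(\gamma)} .$$
Since $\psi=y-w$, it follows that $n\|\psi^{(n)}\|^2\le50n\|w^{(n)}\|^2+6\|y_0^{(n)}\|_{L^2(\gamma)}^2$. The variance of $y_0$ is bounded by Lemma A.3(b). Summing over $n$ gives
$$V_U\le50\,\mathrm{Var}\,\ell_U+C.\tag{10}$$

*Step 3: failure of tightness.* Suppose $V_\infty=\infty$, and let $\tilde\ell_U$ be an independent copy of $\ell_U$. By (9), (10) and the Paley–Zygmund inequality, there is $c_0>0$ such that, for all large $U$,
$$\Pr\big(|\ell_U-\tilde\ell_U|\ge c_0\sqrt{V_U}\big)\ge c_0 .\tag{11}$$
The O-U transition law converges to $\gamma$ in total variation. By the Markov property, we can fix $M$ such that, for every $U$, the law of $(\ell_U,\xi_{U+M})$ is within $c_0/8$ of the product of its marginals.

Suppose the family in the statement is tight. The increments $\ell_{U+M}-\ell_U$ are bounded in $L^2$, so the family $\ell_U-\Lambda_{U+M}(\xi_{U+M})$ is also tight. For an independent $\tilde\xi\sim\gamma$ and some $R$, we then have
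$$\Pr\big(|\ell_U-\Lambda_{U+M}(\tilde\xi)|>R\big)\le c_0/4\qquad\text{for all }U.$$
The same holds for $\tilde\ell_U$ with the same $\tilde\xi$. Thus $\Pr(|\ell_U-\tilde\ell_U|>2R)\le c_0/2$, which contradicts (11). ∎

### A.5 The Density of the Data at Regular Points

**Lemma A.5.** *For $\Pi$-almost every $x\in\Omega_k$, the following holds as $r\downarrow0$. If $x\in G^*$, then $r^{-k}\Pi(B(x,r))$ has a limit in $(0,\infty)$. If $x\notin G^*$, then its upper limit is infinite.*

*Proof.* *Step 1: a test field.* Using the Frobenius norm, define
$$\bar H(z,t)=\tfrac12\nabla_z\big|\nabla^2S_{1-t}\Psi(z)\big|^2 .$$
This field does not depend on $x$. For $x\in\Omega_k$, the functions $\psi_u(\xi)$ and $r^{-2}\Psi(x+r\xi)$ differ by an affine function. Hence
$$H_u(\xi):=r\bar H(x+r\xi,1-r^2)=\tfrac12\nabla|\nabla^2S_1\psi_u|^2(\xi).$$
We have $\nabla^2S_1\psi=A+\nabla S_1\eta$ and $\nabla^3S_1\psi=\nabla^2S_1\eta$. By Cauchy–Schwarz, both derivatives of $S_1\eta$ are bounded by $C\hat\eta$. Setting $H^0_i=\sum_{j,l}A_{jl}\partial_{ijl}S_1\psi$, we get $|H^0|\le C\hat\eta$ and $|H-H^0|\le C\hat\eta^2$. Lemma A.2(a) then gives
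$$\mathbb E|H|^2+\mathbb E|H\cdot g|^2\le C\epsilon^2,\qquad \mathbb E[H\cdot g]=\mathbb E[H^0\cdot A\xi]+O(\epsilon^2).\tag{12}$$
By Gaussian integration by parts and (3),
$$\mathbb E[H_u^0\cdot A_u\xi]=\nabla^4S_2\psi_u(0)[A_u,A_u]=\tfrac12K_{u-\log2}[A_u,A_u].$$
For $v\in[u-1,u]$, we have $|K_v|+|A'_v|\le C\rho_v\le C\epsilon_u$. So replacing $A_u$ by $A_{u-\log2}$ in the last expression costs $O(\epsilon_u^2)$. Combining this with (12), Lemma A.3(a) and (5),
$$\int_0^UH\cdot g\,du\simeq\frac12\int_0^UK[A,A]\,du\simeq-\frac14\int_0^U(\delta-k)\,du .\tag{13}$$

*Step 2: the martingale identity.* By (12), $\int_0^1|\bar H|^2dt=\int_0^\infty|H|^2du$ is finite $\mathbb Q^x$-a.s. In particular, $\int H\cdot dB$ converges.

The process $\int\bar H\cdot d\hat W$ is a local martingale under $\mathbb Q^\Pi$, so it converges where its quadratic variation is finite. It therefore converges $\mathbb Q^x$-a.s. for $\Pi$-almost every $x\in\Omega_k$. Fix such an $x$ for which the limits in Lemma A.1 also hold $\mathbb Q^x$-a.s.

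Under $\mathbb Q^x$, we have $d\hat W=dW-(f^*+g/r)\,dt$. With $t=1-e^{-U}$, this gives
$$\int_0^t\bar H\cdot d\hat W=\int_0^UH\cdot dB-\int_0^UH\cdot g\,du-\int_0^t\bar H\cdot f^*ds .$$
By (13), $\int_0^U(\delta-k)\,du\simeq4\int_0^t\bar H\cdot f^*ds$. Define the deterministic function $\Gamma_U=\Lambda_U+kU/2-q_U$. Then (7) and (8) yield
$$\Gamma_U(\xi_U)\simeq-\log L_t-2\int_0^t\bar H\cdot f^*\,ds .\tag{14}$$
By Cauchy–Schwarz, $\int_0^t|\bar H\cdot f^*|\,ds\le C'\sqrt{\mathcal E_t}$ for a finite random constant $C'$.

*Step 3: the case $x\notin G^*$.* Here $-\log L_t\sim\frac12\mathcal E_t\to\infty$. By (14), $\Gamma_U(\xi_U)\to\infty$ in probability.

If the upper density were finite, we would have $\Pi(B(x,s))\le Cs^k$ for all $s>0$. With $r=e^{-U/2}$, this gives
$$e^{\Lambda_U(\xi)}\le e^{|\xi|^2}\int e^{-|y|^2/4}\,\Pi_U(dy)\le Cr^ke^{|\xi|^2}.$$
Then $\Gamma_U\le C(1+|\xi|^2)$. This is a contradiction, because $\xi_U\sim\gamma$.

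*Step 4: the case $x\in G^*$.* By (14), $\Gamma_U(\xi_U)$ converges in probability. The limit is a constant $c$ by Blumenthal's law, so $\Gamma_U\to c$ in $\gamma$-measure.

Any sequence $U\to\infty$ has a subsequence along which $\Gamma_U\to c$ almost everywhere and $A_U$ converges to a projection $\mathsf P$ of rank $k$. Along it, the Laplace transforms of the measures $r^{-k}e^{-|y|^2/2}\Pi_U(dy)$ converge almost everywhere to $e^{c+|\mathsf P\xi|^2/2}$. By convexity they converge everywhere. The measures therefore converge weakly to $e^c\mathcal N(0,\mathsf P)$.

Integrating $e^{|y|^2/2}\mathbf 1_{B(0,1)}$ gives
$$r^{-k}\,\Pi(B(x,r))\to e^c(2\pi)^{-k/2}\omega_k,$$
where $\omega_k$ is the volume of the unit $k$-ball. This limit does not depend on the subsequence. ∎

### A.6 Isolated Points and Full Dimension (Proposition 4.1)

The definitions and Proposition 3.2 give a sufficient condition for regularity. With the minimum taken over orthogonal projections of rank $k$,
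$$\int_0^\infty\min_{\mathsf P}\mathbb E|g_u-\mathsf P\xi|^2\,du<\infty\quad\Longrightarrow\quad x\in\Omega_k.\tag{15}$$
The condition in (15) is local. If two closed sets agree near $x$, their maps $g_u$ agree almost everywhere on $\{|\xi|\le c/r\}$, and the Gaussian tail contributes $O(r^2)$.

In particular, isolated points belong to $\Omega_0$. If $x$ is not isolated, take $y\in\Omega\setminus\{x\}$ arbitrarily close to $x$, and let $r=|y-x|$. When $|\xi-(y-x)/r|\le\frac14$, we have $|g_u|\ge\frac12$. Thus $\delta(x,r)\ge c$, and $x\notin\Omega_0$.

For $k=d$, we have $|g_u-\xi|=\mathrm{dist}(x+r\xi,\Omega)/r$. Integrating over the scale first bounds the integral in (15) by the Marcinkiewicz integral
$$C\int\frac{\mathrm{dist}(z,\Omega)^2}{|z-x|^{d+2}}\,e^{-|z-x|^2/4}\,dz .$$
For $z\notin\Omega$, we have $\int_\Omega|z-x|^{-d-2}dx\le C\,\mathrm{dist}(z,\Omega)^{-2}$. By Fubini's theorem, the displayed expression is integrable in $x$ over bounded subsets of $\Omega$. It is therefore finite almost everywhere on $\Omega$. ∎

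### A.7 Manifolds above the Threshold (Theorem 4.2(i))

By locality, we may assume $\Omega=\mathrm{graph}(F)$. Define
$$\beta_j(a)=2^j\min_{L\text{ affine}}\ \sup_{B(a,2^{-j})}|F-L|,\qquad \lambda_n(a)=\frac1n+\sum_{|j-n|\le J}\beta_j(a),\qquad J=\lceil\log_2n\rceil .$$
By (1), $\beta_j\le Cj^{-\alpha}$, so $\lambda_n\le C$. Fix a large $n$, a radius $r\in[2^{-n-1},2^{-n}]$, and a point $x=(a_0,F(a_0))$.

Let $M_j(a)$ be the slope of a minimizer in $\beta_j(a)$, and let $M=M_{n-J+1}(a_0)$. Then $|M|\le C$. Comparing affine maps on nested balls gives $|M_{j+1}(a)-M_j(a)|\le C\beta_j(a)$. It also gives $|M-M_{n-J}(a)|\le C\beta_{n-J}(a)$ when $|a-a_0|\le2^{J-n-1}$. For such $a$ and $|j-n|\le J$, it follows that $|M_j(a)-M|\le C\lambda_n(a)$.

The rescaled graph $(\Omega-x)/r$ consists of the points $(s,Ms)+\tilde F(s)$, where
$$\tilde F(s)=\Big(0,\ \frac{F(a_0+rs)-F(a_0)}r-Ms\Big).$$
Let $|s|,|s'|\le n/2$, and put $a=a_0+rs$ and $\lambda=\lambda_n(a)$. Use the smallest ball $B(a,2^{-j})$ with $|j-n|\le J$ whose closure contains $a_0+rs'$. Since $2^{-J}\le\lambda$, we obtain
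$$|\tilde F(s')-\tilde F(s)|\le C\lambda\,(|s'-s|+\lambda).\tag{16}$$
Taking $s'=0$ gives $|\tilde F(s)|\le C\lambda(1+|s|)$.

Let $\mathsf P$ project orthogonally onto the graph of $M$. Write
$$\mathsf P\xi=(s,Ms),\qquad g_u(\xi)=(s',Ms')+\tilde F(s'),\qquad \zeta=g_u(\xi)-\mathsf P\xi .$$
Then $|s|\le|\xi|$, $|s'|\le2|\xi|$ and $|s'-s|\le|\zeta|$. The point $g_u(\xi)$ is at least as close to $\xi$ as $\mathsf P\xi+\tilde F(s)$ is. Expanding the two squared distances gives
$$|\zeta|^2\le|\tilde F(s)|^2+2(\xi-\mathsf P\xi)\cdot(\tilde F(s')-\tilde F(s)).$$
If $|\xi|\le n/4$, then (16) applies and yields $|\zeta|\le C(1+|\xi|)\lambda$. Otherwise $|\zeta|\le3|\xi|\le12|\xi|^2\lambda$, because $\lambda\ge1/n$.

The variable $s$ has density at most $Ce^{-|s|^2/2}$ and is independent of $\xi-\mathsf P\xi$. Hence
$$\mathbb E|g_u-\mathsf P\xi|^2\le C\int e^{-|s|^2/4}\,\lambda_n(a_0+rs)^2\,ds .$$
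Integrate over $a_0$ in a ball and against $dr/r$, then sum over $n$. The result is at most $C+C\sum_{j\ge2}(\log j)^2\|\beta_j\|_2^2$, which is finite by Lemma A.6 below. So (15) applies for almost every $a_0$. ∎

**Lemma A.6.** *If $\alpha>\max(0,\frac12-\frac1k)$, there is $\sigma>0$ such that $\sum_{N\le j<2N}\|\beta_j\|_2^2\le CN^{-\sigma}$ for all $N\ge1$.*

*Proof.* Choose $q>\max(k,2)$ with $1-2/q<2\alpha$. Let $F=\sum_{i\ge0}F_i$ be a Littlewood–Paley decomposition, and let $c_i=2^i\|F_i\|_q$. We use Bernstein's inequalities and two standard facts (Triebel, 1983).

- If $h$ has frequencies at most $2^{i+1}$, then $\big\|\sup_{B(\cdot,2^{-i})}|h|\big\|_q\le C\|h\|_q$.
- For $q\ge2$, the Littlewood–Paley pieces of $h$ satisfy $\sum_i\|h_i\|_q^q\le C\|h\|_q^q$.

For $i\le j$, Taylor's formula bounds the contribution of $F_i$ to $\|\beta_j\|_q$ by $C2^{i-j}c_i$. For $i>j$, take $L=0$ and cover the ball by $C2^{(i-j)k}$ balls of radius $2^{-i}$. The contribution is then at most $C2^{-(i-j)(1-k/q)}c_i$. Thus
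$$\|\beta_j\|_q\le C\sum_i2^{-(1-k/q)|i-j|}c_i .$$
Let $\varphi_N$ be a Schwartz approximate identity at scale $2^{-N}$, with frequencies at most $2^{N-2}$. The second fact and (1) give
$$\sum_{i\ge N}c_i^q\le C\|\nabla F-\varphi_N*\nabla F\|_q^q\le CN^{-\alpha q}.$$
Splitting the previous sum at $i=N/2$ and using Young's inequality, we obtain $\sum_{j\ge N}\|\beta_j\|_q^q\le CN^{-\alpha q}$. All the $\beta_j$ vanish outside a fixed compact set. Hölder's inequality therefore gives the claim with $\sigma=2\alpha-1+2/q$. ∎

### A.8 A Counterexample at the Threshold (Theorem 4.2(ii))

*Construction.* For $n\ge n_0$, with $n_0$ large, put
$$s_n=4^{-n},\qquad \kappa_n=(n\log n)^{-1/2},\qquad h_n=\kappa_ns_n,\qquad w_n=n^\alpha h_n,\qquad r_n=ks_n/\kappa_n .$$
Then $(w_n/s_n)^k=n^{-1}(\log n)^{-k/2}$, which is summable because $k\ge3$.

Tile $[0,1]^k$ by cubes of side $s_n$. The *balls of generation $n$* have radius $w_n$ and are centered at the centers of these cubes. Keep a ball if it meets no ball of an earlier generation.

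Fix a smooth function $0\le\phi\le1$, supported in the open unit ball, with $\phi(0)=1$. On each kept ball $B(c,w_n)$, set $F(a)=h_n\phi((a-c)/w_n)$. Set $F=0$ elsewhere.

The bumps have disjoint supports and gradients of size $O(n^{-\alpha})$, so $F\in C_c^1$. Let $\tau=|a-a'|\le\frac12$. At most two bumps contribute to $\nabla F(a)-\nabla F(a')$. Since $w_n\ge8^{-n}$, a bump of generation $n$ contributes at most $Cn^{-\alpha}\min(1,8^n\tau)$. If $8^n\le\tau^{-1/2}$, this is $O(\tau^{1/2})$. Otherwise $n\ge c\log(1/\tau)$. This proves (1).

Remove from $[0,1]^k$ the closed fourfold enlargements of all balls, kept or not, and call the remainder $D_0$. Its measure is at least $1-C\sum_{n\ge n_0}(w_n/s_n)^k\ge1-\varepsilon$. Let $D$ be the set of density points of $D_0$ that lie in $D_0$.

*Cubes meeting $D_0$ keep their bumps.* Suppose that the ball at the center $c$ of a cube of generation $n$ is discarded. Then $|c-c'|\le2w_m$ for a center $c'$ of some generation $m<n$. Since $c'\in s_n\mathbb Z^k$, the distance $|c-c'|$ is at least the half-diagonal of the cube. The cube therefore lies in $\bar B(c',4w_m)$ and misses $D_0$.

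*Nearest points lie on bumps.* Let $z=(a,y)$, with $a\in D_0$ and $y\ge r_n$. The tip of the generation-$n$ bump in the cube of $a$ is at squared distance at most $ks_n^2/4+(y-h_n)^2$ from $z$. Any point of height at most $h_n/2$ is at squared distance at least $(y-h_n/2)^2$. The latter is larger, because
$$(y-h_n/2)^2-(y-h_n)^2=yh_n-\tfrac34h_n^2\ge\tfrac12r_nh_n=\tfrac12ks_n^2 .$$
Later bumps have height at most $h_n/4$. So $p(z)$ lies above a ball of generation at most $n$.

*No affine map follows these points.* Fix $a_0\in D$ and $x=(a_0,0)$. Since $F\ge0=F(a_0)$, the tangent plane at $x$ is horizontal. By dominated convergence, $b_u\to0$ and $A_u$ tends to the horizontal projection.

Let $r\in[r_n,2r_n]$, and let $\xi$ be uniform on the cylinder $B^k(0,1)\times[1,2]$. Denote by $a$ and $\tilde a$ the horizontal parts of $x+r\xi$ and $x+r(b_u+A_u\xi)$. For large $n$, both lie in $B(a_0,2r)$ and have densities at most $Cr^{-k}$. Since $a_0$ is a density point, both belong to $D_0$ with probability $1-o(1)$.

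Since $s_n/r\to0$, the probability that $\tilde a$ is within $c_1s_n$ of the lattice $\frac12s_n\mathbb Z^k$ is at most $Cc_1^k$. Fix $c_1$ so that this is at most $\frac14$. For large $n$, with probability at least $\frac12$, both points belong to $D_0$ and $\tilde a$ is at distance at least $c_1s_n$ from the lattice.

Every center $c'$ of a generation $m\le n$ belongs to this lattice. On the event just described we also have $|\tilde a-c'|>4w_m$, so
$$|\tilde a-c'|-w_m\ge\tfrac34|\tilde a-c'|\ge\tfrac34c_1s_n .$$
The point $p(x+r\xi)$ lies above one of these balls. Hence $r|\eta_u(\xi)|\ge\frac34c_1s_n$ on this event.

The Gaussian density is bounded below on the cylinder. Therefore $\rho(x,r)\ge c\,s_n/r\ge c'\kappa_n$ for $r\in[r_n,2r_n]$ and all $n$ beyond some $n_1$. Increasing $n_1$ makes these intervals disjoint, since $r_{n+1}/r_n\to\frac14$. Thus
$$\int_0^1\rho(x,r)^2\,\frac{dr}r\ge c\sum_{n\ge n_1}\frac1{n\log n}=\infty .$$
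So $x$ is not regular, and Theorem 3.3(iii) completes the proof. ∎
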